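# Exact Quantized Average Consensus with Transmission Stopping when Transmissions Collide: A Classification of Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mass summation algorithms let wireless nodes calculate their exact average and then cease transmissions. They assume that packets which reach a node together are all delivered, whereas in a radio such packets collide. We ask what a receiver must be able to perceive for the task to remain solvable. The nodes are deterministic and anonymous, share a clock, and can broadcast or unicast over an unknown, static, strongly connected digraph. They all use the same receiver, an arbitrary function of the multiset of arriving symbols from a finite alphabet. If the receiver can tell every positive number of identical transmissions from silence, the task is solvable on every network, even in half duplex, in polynomial time and with logarithmic memory apart from the clock. Every other receiver has a modulus $g\ge1$. In full duplex, the task is then solvable in polynomial time whenever $g$ does not divide the number of nodes $n$, and no algorithm handles all $n$-node networks when $n$ is a sufficiently large multiple of $g$. In half duplex, this impossibility holds for every sufficiently large $n$. For example, full-duplex nodes that perceive only the parity of the number of arriving pulses can calculate the exact average and stop on every network of odd size.

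## 1 INTRODUCTION

Average consensus is a basic coordination task in wireless control networks. When nodes run on batteries, it is desirable that messages are quantized, that the average is reached in finite time, and that transmissions then cease without knowledge of any global parameter.

Rikos, Hadjicostis and Johansson [1] proposed a deterministic algorithm with these features. Nodes unicast pairs of integers, called masses, and broadcast the largest mass they know of. Masses that meet are added. Eventually the surviving masses are equal, and each of them determines the average. A node that receives two identical masses in one step must count both, and it must receive while it transmits.

A radio may be unable to do either. The usual remedy is a medium access protocol based on identifiers or random bits, but the nodes in [1] use neither. Identical nodes transmit at identical times, so repeating a transmission only repeats the collision.

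The theory of anonymous networks [2–6] mostly shares the assumption that all arriving messages are delivered with their multiplicities. In [7] messages are reduced to one bit, but a node still counts exactly how many neighbors sent each value. Collisions are central to the beeping model [8] and to radio networks, where the recent deterministic gossiping algorithm for digraphs [9] relies on labeled stations.

The closest result that we know of is due to Hella et al. [10]. They show that, with numbered outgoing links, receiving the *set* of arriving messages is as powerful as receiving their multiset. Their graphs are undirected, distinct messages do not interfere, and nodes receive while transmitting. To our knowledge, it has not been asked which receivers allow exact averaging over digraphs.

### 1.1 Main Contributions

We answer this question for every receiver in the synchronous, deterministic model of Section 2, up to finitely many network sizes per receiver. A *blind spot* is a positive number of simultaneous identical transmissions that the receiver always confuses with silence. The *modulus* $g$ of a receiver with a blind spot is the greatest common divisor of the differences between numbers that it confuses.

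| Receiver | Half duplex | Full duplex |
|---|---|---|
| No blind spot | solvable for all $n$ | solvable for all $n$ |
| Blind spot, modulus $g$ | unsolvable for large $n$ | solvable if $g\nmid n$; unsolvable for large multiples $n$ of $g$ |

Here "solvable" means that one algorithm, which does not know $n$, works on all the indicated networks. "Unsolvable" means that no algorithm works on all networks of that size, even if it knows $n$.

Let $\ell$ be the bit length of the sum of the absolute initial values, and let $K=\max\{n,\ell\}$. The contributions are the following.

- For receivers without a blind spot, we give an algorithm that takes $O(K^2\log^2K)$ slots. Each node sends $O(K\log^2K)$ symbols and stores $O(\ell+\log n)$ bits besides the clock, whatever its degree (Theorems 1 and 2).
- For full-duplex receivers with a blind spot, we give an algorithm that takes time polynomial in $K$ whenever $g\nmid n$ (Theorem 3).
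- We prove the two impossibility statements (Theorem 4). We also show that unicast is indispensable for every receiver that confuses two positive numbers (Proposition 2).

Both algorithms rest on one observation. A node cannot count its senders, but $s$ nodes that each unicast once produce exactly $s$ arrivals. If $s$ different nodes notice an arrival, then no collision has occurred.

### 1.2 Paper Organization

Sections 2 and 3 describe the model and the problem. Section 4 presents the algorithm for receivers without a blind spot, and Section 5 bounds its resources. Section 6 treats the remaining receivers. Section 7 contains the impossibility results, and Section 8 concludes.

## 2 NOTATION AND BACKGROUND

### 2.1 Graph-Theoretic Notions

A network is a strongly connected digraph $\mathcal G_d=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes and $m$ edges, without self-edges or parallel edges. Node $v$ has an initial value $y_v\in\mathbb Z$. Its outgoing edges, called *ports*, are numbered $1,\dots,\mathcal D_v^+$ in an arbitrary order.

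For $X\subseteq\mathcal V$, we write $X\cdot p$ for the set of nodes reached through port $p$ of some node of $X$. Thus $|X\cdot p|\le|X|$. A set is *closed* if no edge leaves it. The only nonempty closed set is $\mathcal V$.

### 2.2 Node Operation

Time is divided into slots. All nodes start together and can read the slot number. In each slot a node stays silent, broadcasts one symbol to all its out-neighbors, or unicasts one symbol through one port. Symbols belong to a finite alphabet $\Sigma$.

A *receiver* is any function $\rho$ defined on finite multisets over $\Sigma$. If $M$ is the multiset of symbols that reach a node in a slot, the node observes $\rho(M)$. In *full duplex* it does so in every slot. In *half duplex* it observes nothing while it transmits.

All nodes run the same deterministic algorithm, which may depend on $\rho$. The action of $v$ and its estimate $q_v^s$ are functions of $y_v$, $\mathcal D_v^+$ and its past observations. Nodes have no identifiers, and they know neither their in-degrees nor any global parameter.

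### 2.3 Blind Spots and Pulses

Let $a\sigma$ denote the multiset of $a$ copies of $\sigma$. For integers $a,b\ge0$, write
$$a\sim b\quad\text{if}\quad\rho(a\sigma)=\rho(b\sigma)\ \text{ for every }\sigma\in\Sigma .$$
A *blind spot* is an integer $\beta\ge1$ with $\beta\sim0$. If one exists, the *modulus* of $\rho$ is
$$g=\gcd\{a-b: a\sim b\}.$$

**Example 1.** A receiver that only reports whether the channel is busy has no blind spot. A receiver that reports the sum of the arriving symbols in $\Sigma=\mathbb Z_h$, an idealization of computation over the air [11], has modulus $h$. A receiver that decodes a lone symbol and perceives every collision as silence has $0\sim2\sim3$, so its modulus is $1$.

Our algorithms group the slots into *steps* of $|\Sigma|$ slots. To send a *pulse* is to send all symbols of $\Sigma$, in a fixed order, during one step. An observing node that is reached by $c$ pulses learns the class of $c$ under $\sim$.

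- Without a blind spot, it learns whether $c\ge1$. If so, we say that it *hears*.
- With a blind spot, it learns $c\bmod g$, which we call its *reading*. It *hears* if the reading is nonzero.

Constants in $O(\cdot)$ may depend on $\rho$ and $\Sigma$.

## 3 PROBLEM FORMULATION

An algorithm *solves the problem* on a network if, from some slot onward, no node transmits and
$$q_v^s=q:=\frac1n\sum_{u\in\mathcal V}y_u\qquad\text{for every }v\in\mathcal V .$$
As in [1], nodes need not know that this slot has been reached. They hibernate, and they remain able to react to a signal. Our goal is to determine, for each $\rho$, the sizes $n$ for which the problem can be solved on all $n$-node networks.

## 4 EVENT-TRIGGERED ALGORITHM FOR RECEIVERS WITHOUT A BLIND SPOT

In this section nodes ignore their observations while transmitting, so the results hold in both duplex modes.

### 4.1 Finite Transmission Algorithm

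The outer loop is the standard doubling of a size estimate (compare [7]). It is used again in Section 6, with different calls and trials.

> **Algorithm 1: Stages with Transmission Stopping**
>
> **Initialization:** Every node is *active* and sets $q_v^s=y_v$.
>
> **Iteration:** Stage $N=2,4,8,\dots$ has a length that depends only on $N$. It consists of $N$ *frames* and one *trial*.
>
> 1. A node that is active at the start of a frame, and has not yet called in this stage, sends its *call*.
> 2. The nodes that called are the *participants* of the trial. The others stay silent.
> 3. A participant that ends the trial *satisfied* adopts the trial's result as $q_v^s$ and *hibernates*. Other active nodes remain active.
>
> **Event trigger:** A hibernating node becomes active as soon as it hears.

In this section a frame is one step, and a call is one broadcast pulse.

The trial follows a fixed timetable. Each operation is allotted its maximum duration, and unused steps are idle. A node may *object*, after which it stays silent for the rest of the trial and is not satisfied. A node with $\mathcal D_v^+>N$ objects at once.

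The trial partitions the nodes into *cells* $C_1,C_2,\dots$. A node knows only its own cell index and its own membership in each set mentioned. Four operations are used.

**ANY$(X)$** takes $N$ steps. The nodes of $X$ broadcast in step 1. A node that has not broadcast and hears in step $t$ broadcasts in step $t+1$ if $t<N$, and objects if $t=N$. A node concludes that $X\ne\emptyset$ exactly when it has broadcast.

**MIN** finds the least of the numbers in $\{1,\dots,N\}$ held by some of the nodes, or finds that none is held. It is a binary search with $O(\log N)$ uses of ANY.

**PROBE$(I,T)$** takes a set $I$ of cell indices and a set $T$ of nodes outside those cells.

- During $N$ steps, each cell $C_i$ with $i\in I$ broadcasts in step $i$. Nodes of $T$ note the first step in which they hear. MIN gives the least $i\in I$ such that an edge leads from $C_i$ to $T$.
- Cell $C_i$ then *sweeps*: in step $p=1,\dots,N$, each of its nodes that has a port $p$ sends a pulse through it. Nodes of $T$ again note the first step in which they hear. MIN gives the least $p$ for which $R=T\cap(C_i\cdot p)$ is nonempty.

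The result is $(i,p,R)$. The members of $R$ are exactly the nodes that noted $p$.

**GROW$(S)$** erases all cells and sets $C_1=S$. Up to $N-1$ times, it probes from all existing cells to the nodes without a cell, and makes $R$ the next cell. If a probe selects the same $i$ as the preceding one, the sweep is omitted and its notes are reused. A node left without a cell objects.

> **Algorithm 1.A: Trial for Receivers without a Blind Spot**
>
> Set $S=\mathcal V$ and make up to $1+\log_2N$ *attempts*, each as follows.
>
> 1. Run GROW$(S)$. Let $r$ be the number of cells.
> 2. Set $J=\{1\}$. While $|J|<r$:
>    - Obtain $(i,p,R)$ by probing from the cells with indices outside $J$ to $\bigcup_{j\in J}C_j$.
>    - Use MIN to find the least $j$ with $C_j\cap R\neq\emptyset$, and run ANY$(C_j\setminus R)$.
>    - If $C_j\setminus R\ne\emptyset$, go to Step 5 with $A=C_j\cap R$ and $B=C_j\setminus R$.
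>    - Otherwise add $i$ to $J$. The nodes of $C_i$ store the port $p$ and the *rank* $|J|$.
> 3. Each node sets its *mass* to $(\max\{y_v,0\},\max\{-y_v,0\})$. In decreasing order of rank, each cell other than $C_1$ sends its masses through the stored port and sets them to zero. A mass is sent as $2N$ bits, with a pulse for each 1. Each participant adds what it hears to its mass. It objects if a component is ever at least $2^N$.
> 4. For each of the $2N$ bit positions, use ANY to test whether $S$ contains nodes whose mass has a 0 there, and whether it contains nodes whose mass has a 1. If both occur, go to Step 5 with these two subsets as $A$ and $B$. If this happens at no position, the common mass $(Y^+,Y^-)$ is now known. The node is satisfied, with result $(Y^+-Y^-)/r$, and idles for the rest of the trial.
> 5. Run GROW$(A)$. Use MIN to find the least $i$ with $C_i\cap B\ne\emptyset$, and set $S=C_i\cap B$.

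The intuition is the following. Step 1 shows that no cell is larger than $S$, and Step 2 tries to show that no cell is smaller. If it succeeds, the masses travel to $S$ without collisions. Step 4 then checks for the *partial mass summation* of [1], in which all surviving masses are equal. Any failure splits a set of size $|S|$ in two. The nodes cannot tell which part is smaller, but Step 5 produces a set no larger than either part.

**Example 2.** Consider the network in Example 1 of [1]. Its initial values are $2,4,7,9$, and its ports, in order, are $v_1\to v_4,v_3$; $v_2\to v_1$; $v_3\to v_1,v_4$; $v_4\to v_2$.

In the first attempt, the lowest bit gives $A=\{v_1,v_2\}$ and $B=\{v_3,v_4\}$, and Step 5 returns $S=\{v_4\}$. The second attempt finds four cells. Nodes $v_3$ and $v_2$ send their masses to $v_1$ at different times, and $v_1$ sends $13$ to $v_4$. Every node obtains $22/4$.

### 4.2 Deterministic Convergence Analysis

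We first isolate what Algorithm 1 requires from calls and trials.

**Lemma 1.** *Suppose that the following hold on a given network.*

- **(P1)** *If $N\ge n$ and some node is active at the start of stage $N$, then all nodes participate.*
- **(P2)** *If a trial has a participant and all nodes hibernate at its end, then all estimates equal $q$.*
- **(P3)** *If $N\ge K$ and all nodes participate, then all are satisfied.*

*Then Algorithm 1 solves the problem by the end of the first stage with $N\ge K$.*

*Proof.* By (P1) and (P3), all nodes hibernate at the end of that stage. Consider the earliest stage at whose end they all hibernate. Some node was active at its start, so its trial has a participant, and (P2) applies. Afterwards no node transmits, so no node hears or becomes active. ∎

**Lemma 2.** *If all nodes participate and none objects, then ANY, MIN and PROBE give the stated results at every node. Moreover, for $S\neq\emptyset$, GROW$(S)$ partitions $\mathcal V$ into nonempty cells of size at most $|S|$. If $N\ge n$, none of these operations causes the first objection of a trial in which all nodes participate.*

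*Proof.* In ANY$(\emptyset)$ nobody broadcasts. If $X\neq\emptyset$ and nobody objects, the nodes that broadcast form a nonempty closed set, which is $\mathcal V$. A node at distance $d$ from $X$ broadcasts in step $d+1\le n$, so nobody objects if $N\ge n$. This settles ANY and MIN.

In PROBE, the nodes of $T$ are silent whenever they take notes. They therefore hear exactly when at least one pulse reaches them, and the results are as stated. In GROW the set $T$ only shrinks, so reused notes remain valid.

Every new cell is contained in $C_i\cdot p$ for an earlier cell $C_i$, which gives the size bound by induction. By strong connectivity, every probe creates a cell as long as some node has none. Hence $n-1$ probes suffice. ∎

**Lemma 3.** *If all nodes participate and none objects, an attempt with $S\neq\emptyset$ either gives every node the result $q$, or replaces $S$ by a nonempty set of size at most $|S|/2$.*

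*Proof.* We claim that $|C_j|=|S|$ for all $j\in J$ throughout Step 2. This is true initially. When $i$ is added, we have $C_j\subseteq C_i\cdot p$ for some $j\in J$, so
$$|S|=|C_j|\le|C_i\cdot p|\le|C_i|\le|S| .$$
This proves the claim. It also shows that every node of $C_i$ has a port $p$, and that this port maps $C_i$ bijectively onto $C_j$.

Suppose that Step 2 is completed. Then $n=r|S|$. In Step 3 one cell transmits at a time, along a bijection onto $C_1$ or onto a cell of smaller rank. Each recipient is silent and has exactly one sender, so every mass is received correctly. All mass ends in $S$. If the masses in $S$ are equal, then
$$\sum_u y_u=|S|\,(Y^+-Y^-),$$
and the result $(Y^+-Y^-)/r$ equals $q$.

In all other cases, Step 5 is entered with disjoint nonempty sets $A,B$ such that $|A|+|B|=|S|$. The new set is nonempty and lies in $B$. It also lies in a cell of GROW$(A)$. Its size is therefore at most $\min\{|A|,|B|\}\le|S|/2$. ∎

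**Theorem 1.** *If $\rho$ has no blind spot, Algorithm 1 with Trial 1.A solves the problem on every network, in half or full duplex, by the end of the first stage with $N\ge K$.*

*Proof.* We verify the conditions of Lemma 1.

(P1) A node at distance $d$ from the initially active nodes calls in frame $d+1\le n\le N$.

(P2) A non-participating out-neighbor of a participant would have heard its call, and would be active at the end of the trial. Hence the participants form a closed set, and all nodes participate. Since they all hibernate, they are all satisfied and none objected. By Lemma 3, their result is $q$.

(P3) Out-degrees are less than $N$, and mass components are less than $2^\ell\le2^N$. Together with Lemma 2, this excludes a first objection. By Lemma 3, at most $\log_2n$ attempts end in Step 5, so one of the allotted attempts succeeds. ∎

## 5 BOUNDING TIME, TRANSMISSIONS AND MEMORY

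**Theorem 2.** *In the setting of Theorem 1, transmissions cease within $O(K^2\log^2K)$ slots. Each node sends $O(K\log^2K)$ symbols and stores $O(\ell+\log n)$ bits besides the clock.*

*Proof.* We bound each resource separately.

*Time.* An attempt contains $O(N)$ probes and uses of MIN, each of $O(N\log N)$ steps. Its remaining operations take $O(N^2)$ steps. A stage therefore takes $O(N^2\log^2N)$ steps. We sum over the powers of two below $2K$.

*Transmissions.* A node sends at most one pulse per use of ANY. Apart from sweeps, it thus sends $O(N\log N)$ pulses per attempt. Within GROW the selected index $i$ never decreases, because a cell with no edge into $T$ has none after $T$ shrinks. So a node sweeps at most once per GROW. It also sweeps at most once in Step 2. This gives $O(N\log^2N)$ pulses per stage. If a trial has absent or objecting nodes, the results of MIN may be inconsistent. We enforce the same bound there by letting a node object instead of starting a fourth sweep in one attempt. By the above, this is never the first objection when all nodes participate, so Theorem 1 is unaffected.

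*Memory.* A node stores its initial value, its estimate, a constant number of masses, and a constant number of $O(\log N)$-bit indices. Even when pulses collide, a received component is at most the bitwise OR of the components sent, and hence at most their sum. So the total mass never grows, and every component has at most $\ell$ bits. Every 1 recorded in Step 4 originates from a 1 in some node's mass, so the same bound holds there. ∎

**Remark 1.** The bounds stated in [1], for ideal reception, are $n^2+(n-1)m^2$ rounds and $n+(n-1)m$ packets per node, with memory proportional to the in-degree times $\ell+\log n$. We do not use them. The first two rely on a round-robin walk visiting every node within $m^2$ moves, which fails on some digraphs. Take the edges $v_i\to v_{i+1}$ for $i<n$ and $v_i\to v_1$ for $i>1$, with the latter first in the order. Each of $v_2,\dots,v_{n-1}$ forwards only every second visit, so reaching $v_n$ from $v_1$ takes at least $2^{n-2}$ moves.

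For binary initial values, the transmission bound in Theorem 2 cannot in general be improved by more than a factor $O(\log^2n)$.

**Proposition 1.** *Let $\rho(M)$ depend only on the set of symbols in $M$. If an algorithm solves the problem on the bidirectional $n$-node star for all binary initial values, then for some such values the center performs at least $\lfloor (n-1)/2\rfloor-1$ unicasts.*

*Proof.* Give the value 1 to $\lfloor(n-1)/2\rfloor$ leaves and 0 to all other nodes. With fewer unicasts, two leaves of value 1 and one leaf of value 0 are never addressed individually. Change the value of one of the first two to 0. By induction over slots, it now behaves like the third leaf, the same set of symbols reaches the center, and all other nodes behave as before. The center's estimate is unchanged although the average has changed. ∎

## 6 EVENT-TRIGGERED ALGORITHM FOR RECEIVERS WITH A BLIND SPOT

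We now assume full duplex and $g\ge2$. Flooding is no longer reliable, since $g$ simultaneous pulses give the reading zero. The nodes therefore need another way to find a collision-free schedule, to confirm it, and to wake those who stopped too early.

### 6.1 Finite Transmission Algorithm

We use a version modulo $g$ of the classical refinement of views [2,3]. The *color* of $v$ at level 0 is $\chi_0(v)=(y_v,\mathcal D_v^+)$. The color $\chi_{t+1}(v)$ consists of $\chi_t(v)$ and all triples $(c,p,e)$ with $e\neq0$. Here $e$ is the number, modulo $g$, of nodes of level-$t$ color $c$ whose port $p$ leads to $v$.

As with compressed views [12], a color is encoded by listing once each color that occurs recursively inside it. The list is sorted level by level, and entries refer to the preceding level by position. If $N\ge K$, each level has at most $N$ colors, each with at most $N$ triples. Colors up to level $2N$ therefore have canonical encodings of a fixed length $L=O(N^3\log N)$.

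**EXCHANGE** communicates one $L$-bit word per node, using fingerprints modulo primes. It has one step $(p,\pi,s,b)$ for each port $p\le N$, each prime $\pi$ among the first $N^2L$ primes, each residue $s$ modulo $\pi$, and each $b\in\{0,\dots,L\}$. In that step, a node sends a pulse through port $p$ if its word is congruent to $s$ modulo $\pi$ and has bit $b$ equal to 1. The extra bit $b=L$ is always taken to be 1.

For each $p$ and $\pi$, a recipient forms a list. Every $s$ with a nonzero reading at $b=L$ contributes that reading, together with the word whose 1-bits are the positions $b<L$ with nonzero readings. For each $p$, the recipient keeps the list produced by a strict majority of the primes.

A *table* consists of indices $1,\dots,r$ with $r\le N$, values $\eta_i$ with $|\eta_i|<2^N$, degrees $1\le d_i\le N$, and a target index $\tau(i,p)$ for each $p\le d_i$. The arcs $i\to\tau(i,p)$ must form a strongly connected multigraph, in which loops are allowed.

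By a fixed rule, choose one simple directed cycle through each arc. Let $w(i,p)$ be the number of chosen cycles that use arc $(i,p)$. Then $1\le w(i,p)\le N^2$, and
$$\sum_{p\le d_j}w(j,p)=\sum_{(i,p):\,\tau(i,p)=j}w(i,p)\qquad\text{for every }j.\tag{1}$$
Such weights are familiar from weight balancing [13]. Here they serve to rule out unnoticed collisions.

> **Algorithm 1.B: Trial for Receivers with a Blind Spot**
>
> 1. Use EXCHANGE $2N$ times to calculate $\chi_{2N}(v)$.
> 2. Number the level-$N$ colors inside $\chi_{2N}(v)$ in sorted order, and read off their values and degrees. Set $\tau(i,p)=j$ if color $j$ contains a triple $(c,p,1)$ in which $c$ is the level-$(N-1)$ component of color $i$. Let $j_v$ be the index of $\chi_N(v)$. Object if any preceding operation was undefined or exceeded its size bound, or if the outcome is not a table with $\eta_{j_v}=y_v$ and $d_{j_v}=\mathcal D_v^+$.
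> 3. Use $N^4$ steps, labeled $(i,p,w)$ with $i,p\le N$ and $w\le N^2$. Through each port $p$, send a pulse in step $(j_v,p,w(j_v,p))$. These pulses are the node's *certificate*. Its *expected steps* are the steps $(i,p,w(i,p))$ with $\tau(i,p)=j_v$. Check that the reading is 1 in every expected step.
> 4. Encode the table with a length fixed by $N$. For each bit, use another $N^4$ steps, and repeat the certificate if the bit is 1. Check that the reading in every expected step equals the node's own bit.
> 5. If all checks pass, the node is satisfied, with result $(\eta_1+\dots+\eta_r)/r$.

Each node uses its own table. In early stages the tables of different nodes may differ.

It remains to define the calls. A frame of stage $N$ contains a block of $M^4$ steps for each earlier stage $M$. A node whose most recent trial was in stage $M$ calls by repeating, in block $M$, the certificate it sent in that trial. If there is no such certificate, its call is empty. In effect, a node withdraws each certificate exactly once before it issues another.

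### 6.2 Deterministic Convergence Analysis

**Lemma 4.** *If $N\ge n$ and all nodes take part in EXCHANGE, each node $v$ learns, for every word and every $p$, the number modulo $g$ of nodes that hold this word and whose port $p$ leads to $v$.*

*Proof.* The in-neighbors of $v$ hold fewer than $N$ distinct words. The difference of two of them has fewer than $L$ prime divisors. Hence fewer than $N^2L/2$ primes make two of these words congruent. For every other prime, each residue corresponds to at most one word, and the list is exact. These primes form a strict majority. ∎

Call a partition of $\mathcal V$ *stable* if two conditions hold. First, values and out-degrees are constant on each class. Second, for all classes $X,C$ and every $p$, the number of nodes of $X$ whose port $p$ leads to $v$ is the same modulo $g$ for all $v\in C$.

**Lemma 5.** *If some class of a stable partition has a size not divisible by $g$, then all classes have the same size, and each port of each class maps it bijectively onto a class.*

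*Proof.* Let $s$ be the least class size not divisible by $g$. Take any class $X$ of size $s$ and one of its ports $p$. Let $e(v)$ count the nodes of $X$ whose port $p$ leads to $v$, and let $e_C$ be its residue on class $C$. Then
$$s=\sum_v e(v)\equiv\sum_C e_C\,|C|\pmod g .$$
So $e_C|C|\not\equiv0$ for some class $C$. For this class, $e(v)\ge1$ for all $v\in C$. Also $g\nmid|C|$, so $|C|\ge s$. Therefore
$$s\ \ge\ \sum_{v\in C}e(v)\ \ge\ |C|\ \ge\ s .$$
Equality throughout shows that port $p$ maps $X$ bijectively onto $C$. The union of the classes of size $s$ is thus closed, and equals $\mathcal V$. ∎

The next lemma makes no assumption on $N$ or on agreement between tables.

**Lemma 6.** *Let $W$ be a nonempty set of nodes that were satisfied in the same trial. Suppose that, in Step 3, every node of $W$ was reached in each of its expected steps by a pulse from a node of $W$. Then $W=\mathcal V$. Moreover, in Step 3 each node was reached by exactly one pulse in each expected step, and by no other pulse.*

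*Proof.* Give the weight $w$ to a pulse sent in step $(i,p,w)$. By (1), applied to its own table, a node of $W$ sends a total weight equal to the sum of the weights of its expected steps. By assumption, it receives at least this weight from $W$.

Summing over $W$, the weight sent by $W$ is at most the weight sent from $W$ into $W$. All weights are positive. Hence no pulse leaves $W$, and each node of $W$ receives from $W$ only one pulse per expected step and nothing else. Every outgoing edge of a node of $W$ carries a pulse, so $W$ is closed. ∎

**Theorem 3.** *Let $\rho$ have a blind spot and modulus $g$. In full duplex, Algorithm 1 with Trial 1.B solves the problem on every network with $g\nmid n$, within a number of slots polynomial in $K$.*

*Proof.* Stage $N$ has length polynomial in $N$, so it suffices to verify the conditions of Lemma 1.

(P3) By Lemma 4, all colors are calculated correctly. The partition by level-$(t+1)$ colors refines the partition by level-$t$ colors, and once the two agree they never change again. Hence all levels $t\ge n-1$ give the same stable partition. Since $g\nmid n$, Lemma 5 applies to it.

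At these levels, every edge into $v$ thus contributes a triple with $e=1$, so $\chi_{t+1}(v)$ contains the level-$t$ color of every in-neighbor. By strong connectivity, $\chi_{2N}(v)$ contains all level-$N$ colors. All nodes therefore obtain the same table, which describes the bijections of Lemma 5. Every expected step has exactly one sender, and all checks pass.

(P2) All participants are satisfied. A nonzero reading requires a pulse from a participant, so Lemma 6 applies to the set of participants. Thus all nodes participate, and each edge carries a certificate pulse that arrives alone, in an expected step of its recipient. Step 4 then shows that the two ends of each edge hold the same table. So all nodes hold the same table.

Let $V_i$ be the set of nodes with index $i$. By Lemma 6, port $p$ maps $V_i$ bijectively onto $V_{\tau(i,p)}$. The table is strongly connected, so all sets $V_i$ have the same size. Every node of $V_i$ has value $\eta_i$, and the result is therefore $q$.

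(P1) At most $n-1$ frames of the stage can activate a new node. Hence one of the first $n$ frames activates none. At its end, every active node has called. We show that no node is hibernating at that moment.

Suppose that one is, and that its last trial was in stage $M$. Let $W$ consist of all hibernating nodes whose last trial was in stage $M$. They were satisfied in that trial, and all their readings since have been zero. Every other participant of that trial has either joined a later trial or called in the present stage. In both cases it has repeated its stage-$M$ certificate, if it sent one, in exactly one frame. No node of $W$ has done so.

Fix $v\in W$ and one of its expected steps. In the trial, the number of pulses that reached $v$ in this step was $1$ modulo $g$. The number that came from outside $W$ equals the total number that reached $v$ in the corresponding step of block $M$, summed over all later frames. Each term of this sum is $0$ modulo $g$. Hence at least one of the original pulses came from $W$.

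Lemma 6 now gives $W=\mathcal V$. This contradicts the presence of an active node. ∎

**Remark 2.** The hypothesis $g\nmid n$ was used only to apply Lemma 5. It is enough that some initial value is held by a number of nodes not divisible by $g$. Furthermore, (P2) holds on every network, so the nodes never all hibernate with a wrong estimate.

## 7 IMPOSSIBILITY RESULTS

The proofs in this section use indistinguishable executions, in the tradition of [2].

**Theorem 4.** *Let $\rho$ have a blind spot $\beta$ and modulus $g$. No algorithm solves the problem on all $n$-node networks with binary initial values*

*(i) in half duplex, if $n\ge2\beta$;*

*(ii) in full duplex, if $n$ is a sufficiently large multiple of $g$.*

*This holds even if the algorithm knows $n$ and may transmit forever.*

*Proof.* Both constructions have $\beta$ *hubs* $h_1,\dots,h_\beta$ with a common value $\theta\in\{0,1\}$. All other nodes have value 0 and out-degree 1. Some of them are designated *deaf*. The out-neighbors of each hub are exactly the deaf nodes, and all hubs number them in the same way.

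As long as the hubs act identically, a deaf node receives from them either nothing or $\beta$ copies of one symbol. We show that every observation of a deaf node is $\rho(\emptyset)$. Its estimate then does not depend on $\theta$, although $q=\theta\beta/n$.

(i) Let all other nodes $x_1,\dots,x_{n-\beta}$ be deaf. Add the edges $x_t\to h_t$ for $t\le\beta$, and $x_t\to x_1$ for $t>\beta$. This digraph is strongly connected.

By induction over slots, the hubs have identical histories, and so do the deaf nodes. Indeed, each hub has one in-neighbor, which is deaf. When the deaf nodes transmit, they observe nothing. When they are silent, only the hubs reach them, and they observe $\rho(\emptyset)$.

(ii) For each pair $a<b$ with $a\sim b$, we define two kinds of *block*. A block has $\beta$ *relays* $u_1,\dots,u_\beta$, with edges $u_t\to h_t$. In the first kind, each relay has $a$ deaf in-neighbors of its own. The second kind is the same, except that $u_1$ has $b$ of them. A relay left without in-neighbors, which occurs only if $a=0$, is itself designated deaf. The hubs together with any nonempty collection of blocks form a strongly connected digraph.

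We claim, by induction over slots, that the hubs have identical histories, that deaf nodes always observe $\rho(\emptyset)$, and that the relays within each block have identical histories.

- Each hub has one relay from each block as in-neighbor, so the same multiset reaches every hub.
- Deaf nodes are reached only by hubs, so they observe $\rho(\emptyset)$. In particular, they all act identically.
- If $a\geq1$, the relays of a block all observe $\rho(\emptyset)$, or all observe $\rho(a\sigma)=\rho(b\sigma)$ for one symbol $\sigma$. If $a=0$, they all observe $\rho(\emptyset)$, because $b\sim0$.

It remains to count the nodes. The block sizes are $\beta(1+a)$ and $\beta(1+a)+b-a$. They are multiples of $g$, and their greatest common divisor divides every difference $b-a$. It therefore equals $g$. A set of positive integers with greatest common divisor $g$ generates, under addition, all sufficiently large multiples of $g$. Since $g\mid\beta$, the number $n-\beta$ is a nonempty sum of block sizes for every sufficiently large multiple $n$ of $g$. ∎

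Remark 1 of [1] motivates the combination of broadcast and unicast by the limitations of broadcast shown in [5]. With ideal reception and known out-degrees, broadcast alone does allow the average to be calculated [6]. This changes as soon as the receiver confuses two positive numbers.

**Proposition 2.** *If $a\sim b$ for some $1\le a<b$, then no algorithm that only broadcasts solves the problem on all networks, in either duplex mode.*

*Proof.* We use two bipartite networks. In both, the nodes of side $A$ have value 0 and out-degree $b$, and those of side $B$ have value 1 and out-degree $a$.

In the first, $|A|=a$ and $|B|=b$, and all edges between the sides are present. In the second, $|A|=|B|=b$, all edges from $A$ to $B$ are present, and node $t$ of $B$ points to nodes $t+1,\dots,t+a$ of $A$, modulo $b$.

The in-degrees on $(A,B)$ are $(b,a)$ in the first network and $(a,b)$ in the second. Since $a\sim b$, induction shows that the nodes of each side have the same history in both networks. However, the averages are $b/(a+b)$ and $1/2$. ∎

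## 8 CONCLUSIONS

We classified the receivers with which deterministic, anonymous, synchronous nodes can calculate their exact average and cease transmissions on unknown strongly connected digraphs. With unicast available, it suffices to tell a busy channel from an idle one, even in half duplex. For full-duplex receivers with a blind spot, solvability is decided by whether the modulus divides $n$, except possibly for finitely many sizes. For half-duplex receivers with a blind spot, the problem is unsolvable for all large $n$.

We do not claim that the running times are optimal. In particular, the polynomial in Theorem 3 has high degree, and that algorithm uses polynomial memory. Reducing these costs, and extending the classification to noisy receivers or unsynchronized clocks, remain open.
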